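# Robust efficient estimation in nonparametric autoregression for an arbitrary noise family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the coefficient function of a first order autoregression at a point, under a risk maximized over a family of noise laws. For the process started at zero, we find the exact minimax constant for every family of atomless laws that is closed under affine maps and weak limits. The constant is governed by the least value of the product of variance and Fisher information. A single estimator, which does not know the family, attains all these constants. The noise needs no moments, symmetry or smoothness. We also show that, without a fourth moment bound, discarding the first observation destroys the minimax rate for every regularity above one.

**AMS Subject Classification:** primary 62G08, 62G20; secondary 62G35, 62M10.

## 1. Introduction

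Let the observations follow the equation
$$y_k=S(x_k)\,y_{k-1}+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n. \tag{1.1}$$
Here $y_0$ is a constant and the $\xi_k$ are i.i.d. with an unknown atomless law $p$. The quantity of interest is $S(z_0)$ for a fixed $z_0\in(0,1)$.

Arkoun and Pergamenchtchikov [1] found the exact minimax constant in this problem, using the robust risk and the weak Hölder classes of [7]. Their noise family consists of the standardized densities with fourth moment at most $\sigma^*$, where $3\le\sigma^*<\infty$. The first inequality puts the Gaussian law in the family and gives their lower bound. The second controls their kernel estimator.

We ask how the constant depends on the family when the family is arbitrary, and whether one must know the family to attain it.

For a regularity $\beta\ge1$ put
$$h=n^{-1/(2\beta+1)},\qquad \varphi_n=\sqrt{nh},\qquad m=\lfloor n^{1/5}\rfloor,\qquad M=m^3 .$$
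A *block* of length $r$ with origin $t$ is the vector $Y=(Y_0,\dots,Y_r)=(y_t,\dots,y_{t+r})$. It is *short* if $r=m$ and *long* if $r=M$. With $\nabla_k=Y_k-Y_{k-1}$, we call it *flat* if
$$\sum_{k=1}^r\nabla_k^2\le Y_0^2\,m^{-4}\ln^2n .$$
Let $\Pi$ be the projection onto $[-1,1]$. Our estimator has three ingredients.

*A pilot.* On a long block set $\nabla_0=Y_0-Y_m$ and
$$P=\Pi\Big(1+2\sum_{k=1}^M\nabla_k\nabla_{k-1}\Big/\sum_{k=0}^M\nabla_k^2\Big). \tag{1.2}$$

*A correction.* Let $\mathbb H=\{(u_0,\dots,u_m):u_1+\dots+u_m=0\}$, with Euclidean norm $|\cdot|$. For $u\in\mathbb H$ and a function $g$ write
$$[g]=\frac1m\sum_{k=1}^m g(\sqrt m\,u_k),\qquad u^g_0=0,\qquad u^g_k=\frac{g(\sqrt m\,u_k)-[g]}{\sqrt m}\quad(k\ge1),$$
$$H_g(a,u)=(1-a^2)\Big\{\sum_{1\le j<k\le m}a^{k-j-1}\Big(u_ju^g_k+\frac{\langle u,u^g\rangle}{m(m-1)}\Big)+u_0(u_1^g-u_2^g)\Big\}. \tag{1.3}$$
Let $g_0(x)=x$, and let $g_1,g_2,\dots\in C_c^\infty(\mathbb R)$ be dense in $C^1_c(\mathbb R)$ for the norm $\|g\|+\|g'\|$, where $\|\cdot\|$ is the supremum norm. For an integer $\ell\ge2$ set $J_0=1$ and
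$$J_l=\frac{[g_l']^2}{(1+u_0^2)[g_l^2]+1/\ell}\quad(l\ge1),\qquad w_l=\frac{J_l^{\ell}}{[g_l']\sum_{i=0}^\ell J_i^{\ell}},\qquad \Psi=\sum_{l=0}^\ell w_lH_{g_l}. \tag{1.4}$$
The weight $w_l$ extends smoothly by $0$ where $[g_l']=0$. We take $\ell=\ell_n\to\infty$ slowly, as specified after Lemma A.4.

On a short block let $R_k=Y_k-aY_{k-1}$, let $\bar R$ be the mean of $R_1,\dots,R_m$, and define (with $0/0=0$)
$$X_aY=\big((1-a^2)((1-a)Y_0-\bar R),\,R_1-\bar R,\dots,R_m-\bar R\big),\qquad T(a,Y)=a+\Psi\Big(a,\frac{X_aY}{|X_aY|}\Big).$$
Put $N=\lfloor 2nh/m\rfloor$ and $t_i=\lfloor n(z_0-h)\rfloor+(i-1)m$. Let $Y^{(i)}$ be the short block with origin $t_i$, and let $P_i$ be the pilot of the long block with origin $t_i-M$. Set
$$\hat S_n=\frac1N\sum_{i=1}^N T(P_i,Y^{(i)}).$$

*A fallback.* Flat blocks indicate that the noise is almost a nonzero constant, and we read this constant from $y_1$. Let $k_0=\lfloor nz_0\rfloor$. For $k=k_0+2i$, $1\le i\le5$, choose $j\in\{k,k+1\}$ maximizing $|y_{j-1}|$ and put $A_i=\Pi((y_j-y_1)/y_{j-1})$. Let $A$ be the median of the $A_i$.

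Take the $L=2\lceil\ln n\rceil+1$ long blocks with origins $k_0+iM$, $0\le i<L$, and let $P^*$ be the median of their pilots. If one of these blocks is flat, set $\bar S_n=A$. Otherwise let $\bar S_n$ be the projection of $A$ onto $[P^*-\omega,P^*+\omega]$, where $\omega=m^{-3/2}\ln n$.

Let $\mathcal A$ be the event that none of the $2N$ blocks used in $\hat S_n$ is flat. For $n$ large enough that all blocks fit in the sample, the estimator is
$$S_n^*=\hat S_n\mathbf 1_{\mathcal A}+\bar S_n\mathbf 1_{\mathcal A^c}. \tag{1.5}$$
We prove that it is efficient simultaneously for all closed families of noise laws. It is also efficient for the families of [1] with any $1<\sigma^*\le\infty$. Every $\beta\ge1$ is allowed, whereas [1, 2] take $\beta<2$.

The later robust results [2, 3] for (1.1) assume Gaussian-type bounds on all moments, and their families again contain the Gaussian law. Convergence rates are studied in [15] and, for irregular noise, in [8]. In parametric autoregression, the adaptive estimators of [5, 14] and the Chernoff–Savage theorem of [10] concern one fixed regular density at a time, so they do not bound a supremum over the noise law.

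The principle of least Fisher information is due to Huber [11], whose estimators are tuned to a given family. The closest uniform result we know is [9], which treats a symmetric location model through a smoothed Fisher information.

Several tools are borrowed. Permutation moments of serial statistics go back to [18, 6]. The pilot modifies the difference estimator of [16]. Choosing a score by its estimated variance is an idea of [13], and Section 3.2 hides a moment constraint in a rare event as in [4].

Section 2 states the results. Sections 3 and 4 prove the lower and upper bounds, and the lemmas on blocks are in the Appendix.

## 2. Main results

For a family $\mathcal P$ of atomless laws, the robust risk of an estimator $\tilde S$ is
$$\mathcal R_n(\tilde S,S,\mathcal P)=\sup_{p\in\mathcal P}\mathbf E_{S,p}|\tilde S-S(z_0)|.$$
Fix $0<\varepsilon<1$ and let $\Theta_{K,\varepsilon}=\{S\in C^1[0,1]:\|S\|\le1-\varepsilon,\ \|S'\|\le K\}$. The weak Hölder class of [1] is
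$$\mathcal U_{\delta,n}=\Big\{S\in\Theta_{1/\delta,\varepsilon}:\Big|\int_{-1}^1(S(z_0+xh)-S(z_0))\,dx\Big|\le\delta h^\beta\Big\}.$$
With $\tau(S)=1-S^2(z_0)$ we study
$$r_{\delta,n}(\tilde S,\mathcal P)=\sup_{S\in\mathcal U_{\delta,n}}\tau^{-1/2}(S)\,\varphi_n\,\mathcal R_n(\tilde S,S,\mathcal P).$$

Let $I(p)=\int (p')^2/p$ if $p$ has an absolutely continuous density, and $I(p)=\infty$ otherwise. Put
$$J(p)=\operatorname{Var}(p)\,I(p)\in[1,\infty].$$
This quantity is affine invariant and equals $1$ only for Gaussian laws.

The *hull* $\overline{\mathcal P}$ is the set of atomless weak limits of laws of $a_i\xi^{(i)}+b_i$, where $a_i>0$, $b_i\in\mathbb R$ and each $\xi^{(i)}$ has a law in $\mathcal P$. We call $\mathcal P$ *closed* if $\overline{\mathcal P}=\mathcal P$. Every hull is closed. Define
$$J_*(\mathcal P)=\inf\{J(q):q\in\overline{\mathcal P}\}.$$

The lower bound comes from a standard local asymptotic normality argument.

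**Theorem 2.1.** *If $\mathcal P$ contains a centered law $p$ with $J(p)<\infty$, then*
$$\liminf_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\tilde S}r_{\delta,n}(\tilde S,\mathcal P)\ge\frac1{\sqrt{\pi J(p)}}.$$

The upper bound is our main result.

**Theorem 2.2.** *Let $\mathcal P$ be any family of atomless laws. Assume either that $y_0=0$ or that*
$$\inf_{p\in\mathcal P}\min\{\mathbf P_p(\xi_1>0),\mathbf P_p(\xi_1<0)\}>0. \tag{2.1}$$
*Then for every $\delta>0$ the estimator (1.5), which does not depend on $\mathcal P$, $\delta$ or $\varepsilon$, satisfies*
$$\limsup_{n\to\infty}r_{\delta,n}(S_n^*,\mathcal P)\le\frac1{\sqrt{\pi J_*(\mathcal P)}}+\frac{\delta}{2\sqrt\varepsilon}.$$

Let $\mathcal P_{\sigma^*}$ be the set of densities with mean $0$, variance $1$ and fourth moment at most $\sigma^*\in(1,\infty]$.

**Corollary 2.3.** *The equalities*
$$\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{\tilde S}r_{\delta,n}(\tilde S,\mathcal P)=\lim_{\delta\to0}\limsup_{n\to\infty}r_{\delta,n}(S^*_n,\mathcal P)=\frac1{\sqrt{\pi J_*(\mathcal P)}}$$
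*hold in each of the following cases.*

1. *$\mathcal P$ is closed and $y_0=0$.*
2. *$\mathcal P=\{p\}$ with $p$ centered and atomless. Here $J_*=J(p)$.*
3. *$\mathcal P=\mathcal P_{\sigma^*}$ with $1<\sigma^*<\infty$. Here $J_*=\min_{\mathcal P}I$, which exceeds $1$ exactly when $\sigma^*<3$.*
4. *$\mathcal P=\mathcal P_\infty$ and $y_0=0$. Here $J_*=1$.*

The constant of [1] is the value $1/\sqrt\pi$ obtained for $J_*=1$.

The estimator (1.5) uses $y_1$, although $z_0$ is far from the origin. This cannot be avoided.

**Theorem 2.4.** *Let $y_0=0$ and $0<\delta\le1$. There is $c_*>0$ such that, for all large $n$, all even $j$ with $2\le j\le\ln n$, and every estimator $\tilde S$ depending only on $y_j,\dots,y_n$,*
$$\sup_{S\in\mathcal U_{\delta,n}}\mathcal R_n(\tilde S,S,\mathcal P_\infty)\ge c_*\,n^{-1/(j+1)}.$$

The case $j=2$ shows that an estimator which ignores $y_1$ misses the rate $\varphi_n$ whenever $\beta>1$. Taking $j\approx\ln n$ shows that estimators based on a shrinking window around $z_0$, such as that of [1], are not even uniformly consistent over $\mathcal P_\infty$.

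**Remark 2.5.** The hull cannot be omitted from the definition of $J_*$. For example, the standardized densities with $I\ge100$ approximate the Gaussian law in total variation. For fixed $n$ the risk of a bounded estimator is continuous in this distance, so this family has the Gaussian constant. For a general family that is not closed, we claim only the upper bound.

**Remark 2.6.** If $y_0\ne0$, no estimator is uniformly consistent over all atomless laws (see the end of Section 3.2). We do not treat $\mathcal P_\infty$ with $y_0\neq0$.

## 3. Lower bounds

### 3.1. Proof of Theorem 2.1

Take a smooth compactly supported $V$ equal to $1$ on $[-1,1]$, and let $S_b(x)=b\,\varphi_n^{-1}V((x-z_0)/h)$. Since $\varphi_nh\ge1$, for large $n$ we have $S_b\in\mathcal U_{\delta,n}$ whenever $|b|\le(\delta\|V'\|)^{-1}$.

We check local asymptotic normality at $b=0$ by the argument of [17]. Put $\vartheta_k=S_b(x_k)$, $\mathcal I=J(p)\int V^2$, and
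$$W_k=\sqrt{p(\xi_k-\vartheta_k\xi_{k-1})/p(\xi_k)}-1,\qquad \Lambda_k=-\vartheta_k\,\xi_{k-1}\,(p'/p)(\xi_k).$$
Note that $\sum\vartheta_k^2\to b^2\int V^2$ and $\max|\vartheta_k|\to0$. Since $\sqrt p$ has a derivative in $L^2$ and $\mathbf E\xi_1^2<\infty$, dominated convergence gives $\sum\mathbf E(W_k-\Lambda_k/2)^2\to0$.

By the law of large numbers we then have, in probability, $\max|W_k|\to0$, $\sum W_k^2\to b^2\mathcal I/4$ and
$$2\sum\mathbf E(W_k\mid\xi_{k-1})=-\sum\int\big(\sqrt{p(x-\vartheta_k\xi_{k-1})}-\sqrt{p(x)}\big)^2dx\to-b^2\mathcal I/4 .$$
So the log-likelihood ratio $2\sum\ln(1+W_k)$ equals $\sum\Lambda_k-b^2\mathcal I/2+o_{\mathbf P}(1)$. The martingale central limit theorem gives $\sum\Lambda_k\Rightarrow\mathcal N(0,b^2\mathcal I)$.

For such a family the Hájek–Le Cam theorem [12, §II.12] states that
$$\lim_{B\to\infty}\liminf_{n}\inf_{\tilde b}\sup_{|b|\le B}\mathbf E_{S_b,p}|\tilde b-b|\ge\sqrt{2/(\pi\mathcal I)}.$$
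Now use $\varphi_nS_b(z_0)=b$ and $\tau\le1$, and let $\int V^2\downarrow2$. ∎

### 3.2. Proof of Theorem 2.4

Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $0\le\psi\le\psi(0)=1$. Set
$$c_0=\min\{(1-\varepsilon)/2,\ 1/(4\|\psi'\|)\},\qquad t=c_0n^{-1/(j+1)}.$$
We build a prior and a noise law for each $\vartheta\in\{t,-t\}$.

Let $f_k=1-\vartheta^k$ for $0\le k<j$. Let $(f_j,\dots,f_n)$ be uniform on the cube with center $(1-t^j,1,\dots,1)$ and half side $\gamma$. The law of this vector does not depend on the sign of $\vartheta$. Define
$$s_k=\frac{f_k-(1-\vartheta)}{f_{k-1}}\quad(2\le k\le n),\qquad S(x)=\vartheta+\sum_{k=2}^n(s_k-\vartheta)\,\psi(nx-k).$$
Since $j$ is even, at the center of the cube $s_k=\vartheta$ for all $k\ne j+1$, while
$$|s_{j+1}-\vartheta|=t^{j+1}/(1-t^j)\le2c_0/n.$$
Thus, for large $n$ and small $\gamma=\gamma(n)$, every such $S$ lies in $\mathcal U_{\delta,n}$ and satisfies $|S(z_0)-\vartheta|\le t/4$.

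With probability $1-n^{-2}$ let $\xi_k=n^{-2}(1-\vartheta+\sigma U_k)$, where $U_k$ is uniform on $[-1,1]$. Otherwise draw $\xi_k$ from the normal law that gives the mixture mean $0$ and variance $1$. This law exists, because its mean must be $O(1)$ and its second moment of order $n^2$. The mixture belongs to $\mathcal P_\infty$, and with probability at least $1-1/n$ its second component is never used.

On that event, given $(U_k)$, consider the map $(f_j,\dots,f_n)\mapsto n^2(y_j,\dots,y_n)$. It is the identity when $\sigma=0$. As $\sigma\to0$ it tends to the identity in $C^1$ on a neighborhood of the cube, uniformly in $(U_k)$. Hence the image of the uniform law converges to the uniform law in total variation.

For small $\sigma$, the two marginal laws of $(y_j,\dots,y_n)$ are therefore within $1/2$ in total variation. Since $|\tilde S-t|+|\tilde S+t|\ge2t$, the mean of the two Bayes risks is at least $t/2-t/4$. So $c_*=c_0/4$ works. ∎

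For Remark 2.6, repeat the construction with $t=c_0$, $f_0=1$, a cube centered at $(1,\dots,1)$ for $(f_1,\dots,f_n)$, and $\xi_k=y_0(1-\vartheta+\sigma U_k)$. The definitions of $s_k$ and $S$ now include $k=1$.

## 4. Upper bounds

### 4.1. Proof of Theorem 2.2

Put $K=1/\delta$. Constants $C$ depend only on $K$ and $\varepsilon$, and all estimates are uniform in $S\in\Theta_{K,\varepsilon}$ and $p\in\mathcal P$. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

Inside a block with origin $t$ we renumber the coefficients and the noise so that $Y_k=s_kY_{k-1}+\xi_k$ for $1\le k\le r$. Set
$$s=s_1,\qquad \tau=1-s^2,\qquad c=\frac1r\sum_{k=1}^r\xi_k,$$
and define $D>0$ and a unit vector $u$ by
$$Du=\big(\tau((1-s)Y_0-c),\ \xi_1-c,\dots,\xi_r-c\big). \tag{4.1}$$
Let $\mathcal G$ be generated by $\mathcal F_t$ and the order statistics of the noise in the block. Then $c$, $D$ and $u_0$ are $\mathcal G$-measurable. Given $\mathcal G$, the coordinates $u_1,\dots,u_r$ are uniformly permuted. This fact replaces all moment assumptions.

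Call the block *regular* if $|c|\le m^2D$. This event belongs to $\mathcal G$.

Write $s^{(i)}$ and $u^{(i)}$ for the quantities attached to $Y^{(i)}$, and set
$$\zeta_i=\Psi(s^{(i)},u^{(i)}),\qquad \chi_i=T(P_i,Y^{(i)})-s^{(i)}-\zeta_i .$$
Let $\iota_i$ be the indicator that $Y^{(i)}$ and its pilot block are both regular. By Lemma A.2(i), all $\iota_i$ equal $1$ on $\mathcal A$. Therefore
$$|S_n^*-S(z_0)|\le\Big|\frac1N\sum s^{(i)}-S(z_0)\Big|+\Big|\frac1N\sum\iota_i\chi_i\Big|+\Big|\frac1N\sum\zeta_i\Big|+|\bar S_n-S(z_0)|\mathbf 1_{\mathcal A^c}. \tag{4.2}$$

For $S\in\mathcal U_{\delta,n}$, comparison of the Riemann sum with the integral bounds the first term by $\delta/(2\varphi_n)+Cm/n$.

For the second term put $\Delta_i=|P_i-s^{(i)}|+m^{-3/2}$. Lemma A.3 and the bound $M/n\le m^{-2}$ give $\mathbf E\,\iota_i\Delta_i^2\le Cm^{-3}$. Both $\iota_i$ and $P_i$ are measurable for the field $\mathcal G$ of $Y^{(i)}$. Split $\iota_i\chi_i$ into its conditional mean given $\mathcal F_{t_i}$ and a martingale difference. Lemma A.4(ii) yields
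$$\mathbf E\Big|\frac1N\sum\iota_i\chi_i\Big|\le C\ln n\,\big(m^{-5/2}+N^{-1/2}m^{-3/2}\big)=o(\varphi_n^{-1}),$$
since $m^{-5/2}\sim n^{-1/2}$ and $Nm\sim2\varphi_n^2$.

For the third term fix $0<J'<J_*(\mathcal P)$. By Lemma A.4(i), the variables $\sqrt{m/N}\,\zeta_i$ are martingale differences bounded by $\sqrt{m/N}\ln n\le Cn^{-2/15}\ln n$. Their conditional variances are $V_i/N$, where
$$V_i\le\tau(S)\,\mathbf E(1/\hat J_i\mid\mathcal F_{t_i})+o(1),\qquad \hat J_i=\max_{0\le l\le\ell_n}J_l(u^{(i)})\ge1 .$$
Lemma A.5 then gives $\max_i\mathbf E(V_i-\tau(S)/J')_+\to0$. Apply Lemma A.7, letting $n\to\infty$ and then $\lambda\to0$. We obtain
$$\varphi_n\,\mathbf E\Big|\frac1N\sum\zeta_i\Big|\le\sqrt{\frac{\tau(S)}{\pi J'}}+o(1).$$

By Lemma A.6, the last term of (4.2) has expectation at most $Cn^{-1/2}\ln^3n=o(\varphi_n^{-1})$. It remains to use $\tau(S)\ge\varepsilon$ and to let $J'\uparrow J_*(\mathcal P)$. ∎

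### 4.2. Proof of Corollary 2.3

Condition (2.1) is clear in case 2. In case 3, Hölder's inequality gives
$$\mathbf P(\pm\xi_1>0)\ge(\mathbf E|\xi_1|)^2/4\ge1/(4\sigma^*).$$
So Theorem 2.2 applies in all four cases. By Theorem 2.1 it suffices to show that $J_*$, when finite, is the infimum of $J$ over the centered members of $\mathcal P$.

In case 1 this follows from translation invariance. In case 2 it follows from the convergence of types theorem. In case 4 the family contains the standard Gaussian law.

In case 3, the set $\mathcal K$ of all standardized laws with fourth moment at most $\sigma^*$ is weakly compact. By convergence of types, every member of the hull is an affine image of a member of $\mathcal K$. Fisher information is weakly lower semicontinuous [11, Chapter 4], so it attains its minimum on $\mathcal K$.

This minimum is finite, as one sees by slightly smoothing the symmetric two-point law. A minimizer thus has a density and lies in $\mathcal P_{\sigma^*}$. The minimum equals $1$ exactly when $\mathcal K$ contains the Gaussian law. ∎

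## 5. Appendix

We keep the notation (4.1), write $\mathbf E_{\mathcal G}$ for conditional expectation, and put $\|\cdot\|_{\mathcal G}=(\mathbf E_{\mathcal G}|\cdot|^2)^{1/2}$.

**Lemma A.1.** *Let $r\ge4$, and let $b,b'\in\mathbb R^r$ have zero sums and norms at most $1$. Apply one uniform random permutation to both.*

1. *A product of at most four entries of $b,b'$ occupying exactly $q$ positions has mean $O(r^{-q})$. For $j\ne k$, $\mathbf E\,b_jb'_k=-\langle b,b'\rangle/(r(r-1))$.*
2. *For every $t\in\mathbb R^r$, $\mathbf E(\sum t_kb_k)^2\le|t|^2|b|^2/(r-1)$.*
3. *If $|t_{jk}|\le C(1-\varepsilon)^{k-j}$, then*
$$\mathbf E\Big(\sum_{j<k}t_{jk}b_jb_k'\Big)^2\le\frac{|b|^2|b'|^2}{r(r-1)}\sum_{j<k}t_{jk}^2+O(r^{-2}).$$

*Proof.* By inclusion–exclusion, a sum over distinct positions is a fixed polynomial in the sums $\sum_kb_k^i(b_k')^j$ with $i+j\ge1$. Each of these has modulus at most $1$. This proves the first claim of part 1. The second claim and part 2 are direct computations.

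For part 3, expand the square. Identical pairs contribute at most the first term. Products occupying three positions have total weight $O(r)$, and those occupying four have total weight $O(r^2)$. Part 1 bounds both contributions by $O(r^{-2})$. ∎

We next decompose a block. Put $\mu=c/(1-s)$ and $d_k=(s_k-s)\mu/D$. Then
$$Y_k=\mu+D(Z_k+Z'_k+Z''_k), \tag{A.1}$$
where $Z_0=u_0/(\tau(1-s))$, $Z_0'=Z_0''=0$, and
$$Z_k=sZ_{k-1}+u_k,\qquad Z'_k=s_kZ'_{k-1}+d_k,\qquad Z''_k=s_kZ''_{k-1}+(s_k-s)Z_{k-1}.$$
Let $\kappa=|c|/(nD)$. Since $|s_k|\le1-\varepsilon$, $|s_k-s_{k-1}|\le K/n$ and $d_1=0$, we have
$$|Z|\le C,\quad |Z''|\le Cr/n,\quad |d_k|+|Z_k'|\le Ck\kappa,\quad |d_k-d_{k-1}|+|Z'_k-Z'_{k-1}|\le C\kappa. \tag{A.2}$$
The last bound follows by differencing the recursion for $Z'$. On a regular block, $\kappa\le m^{-3}$.

**Lemma A.2.** *Let $\theta=m^{-2}\ln^2n$. For large $n$, almost surely, the following hold for short and long blocks.*

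*(i) A block that is not flat is regular.*

*(ii) On a flat block, $\sum_{k=2}^r(\xi_k/\xi_{k-1}-1)^2<\theta^2$.*

*Proof.* (i) Suppose that $D<|c|/m^2$. Then $|Y_0|\ge|\mu|-CD\ge|c|/3$. By (A.2),
$$\Big(\sum_{k=1}^r\nabla_k^2\Big)^{1/2}\le C\big(D+|c|\sqrt r/n\big)\le C|c|m^{-2},$$
so the block is flat.

(ii) On a flat block $|Y_k-Y_0|\le|Y_0|m^{-1/2}\ln n$. Hence $|\xi_k|=|Y_k-s_kY_{k-1}|\ge\varepsilon|Y_0|/2$. Also
$$\xi_k-\xi_{k-1}=\nabla_k-s_k\nabla_{k-1}-(s_k-s_{k-1})Y_{k-2},\qquad 2\le k\le r.$$
This vector has norm at most $C|Y_0|m^{-2}\ln n$, which gives the claim. ∎

**Lemma A.3.** *On a regular long block, $\|P-s\|_{\mathcal G}\le Cm^{-3/2}$.*

*Proof.* Let $\tilde u=(Z_0,u_1,\dots,u_M,0,0,\dots)$, so that $1/2\le|\tilde u|\le C$. Extend $Z$ by $Z_k=sZ_{k-1}$ for $k>M$. Put $G_0=Z_0$ and $G_k=Z_k-Z_{k-1}$.

Then $G$ is the convolution of $\tilde u$ with $(1,-(1-s),-(1-s)s,\dots)$. The autocovariances of this filter are $\gamma_0=2/(1+s)$ and $\gamma_i=-(1-s)s^{i-1}/(1+s)$ for $i\ge1$. Consequently
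$$\sum G_k^2=\gamma_0|\tilde u|^2+B_0,\qquad \sum G_kG_{k-1}=\gamma_1|\tilde u|^2+B_1,$$
where $B_0$ and $B_1$ are off-diagonal quadratic forms in $\tilde u$ with geometrically decreasing coefficients. By Lemma A.1, each of $B_0$, $B_1$, $Z_m$, $Z_M$ has conditional norm at most $CM^{-1/2}$.

Extend $(\nabla_0,\dots,\nabla_M)$ by zeros. By (A.1) and (A.2),
$$B_2:=|\nabla/D-G|\le C(|Z_m|+|Z_M|+m^{-3/2}).$$
Since $1+2\gamma_1/\gamma_0=s$, we get $|P-s|\le C(|B_0|+|B_1|+B_2)$ when the sum on the right is below a small constant. Otherwise the same bound follows from $|P-s|\le2$. ∎

**Lemma A.4.** *There is $C_\ell=C(K,\varepsilon,\ell)$ such that the following hold on every short block with $m\ge4$. Let $\zeta=\Psi(s,u)$ and $\hat J=\max_{0\le l\le\ell}J_l(u)$.*

*(i) We have $|\zeta|\le C_\ell$, $\mathbf E_{\mathcal G}\zeta=0$ and*
$$\|\zeta\|_{\mathcal G}\le(\ell+1)^{1/(2\ell)}\sqrt{\tau/(m\hat J)}+C_\ell/m .$$

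*(ii) Let $a\in[-1,1]$ be $\mathcal G$-measurable. Put $\Delta=|a-s|+m^{-3/2}$ and $\chi=T(a,Y)-s-\zeta$. If the block is regular, then*
$$|\chi|\le C_\ell\Delta,\qquad |\mathbf E_{\mathcal G}\chi|\le C_\ell\sqrt m\,\Delta^2 .$$

We fix $\ell_n\to\infty$ so slowly that $C(\ell_n,1/\ell_n,\ell_n)\le\ln n$ for large $n$. Each class $\Theta_{K,\varepsilon}$ is eventually contained in $\Theta_{\ell_n,1/\ell_n}$. Thus $C_\ell$ may be replaced by $\ln n$ in Section 4.

*Proof.* In this proof constants may also depend on $\ell$.

Since $(1-a^2)\sum_{i=0}^m|a|^i\le2$, the function $\Psi$ is bounded for $|a|\le1$, $|u|\le1$. On $|a|\le1-\varepsilon/2$, $|u|\le1$, its first differential has norm $O(1)$ and its second has norm $O(\sqrt m)$. Indeed, the maps $u\mapsto u^g$ satisfy these bounds, and $u\mapsto[g]$ has bounded first and second differentials for $g\in C^\infty_c$.

*Step 1: proof of (i).* Let $g$ be the identity or a fixed function in $C_c^\infty$. By Lemma A.1, $\mathbf E_{\mathcal G}H_g(a,u)=0$ for every $a$.

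The two parts of (1.3) have conditional covariance $O(m^{-2})$ at $a=s$. To see this, note that $u_ju_k^g(u_1^g-u_2^g)$ has mean zero for $j\ge3$ by symmetry. The terms with $j\le2$ have bounded total weight and means $O(m^{-2})$.

Parts 2 and 3 of Lemma A.1, with $|u^g|^2\le[g^2]$, now give
$$\|H_g(s,u)\|_{\mathcal G}^2\le\frac{\tau[g^2]}{m}\big(1-u_0^2+2\tau u_0^2\big)+\frac C{m^2}\le\frac{\tau(1+u_0^2)[g^2]}m+\frac C{m^2}. \tag{A.3}$$
For $g_0$ we have $(1+u_0^2)[g_0^2]=1-u_0^4\le1$. The weights $w_l$ are $\mathcal G$-measurable, so $\mathbf E_{\mathcal G}\zeta=0$ and
$$\|\zeta\|_{\mathcal G}\le\sqrt{\frac\tau m}\ \frac{\sum_lJ_l^{\ell-1/2}}{\sum_lJ_l^\ell}+\frac Cm .$$
By Hölder's inequality the ratio is at most $(\ell+1)^{1/(2\ell)}(\sum_lJ_l^\ell)^{-1/(2\ell)}$. This proves (i).

*Step 2: expansion.* Since $\Psi$ is bounded, in (ii) we may assume that $\Delta$ is below a small constant. Put $e=a-s$, and note that $\Delta/m\le\sqrt m\Delta^2$.

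Let $\bar d$ be the mean of $d_1,\dots,d_m$ and $\bar Z$ the mean of $Z_0,\dots,Z_{m-1}$. Summing the recursion gives $(1-s)m\bar Z=Z_0-Z_m$, so $|\bar Z|\le C/m$. By (A.2), $|d|+|Z'|\le Cm^{-3/2}$ and $|Z''|\le Cm^{-4}$.

The linear map $X_a$ is bounded and vanishes on constant vectors. Applying it to (A.1) gives
$$X_aY/D=u+v+O(\Delta^2+\Delta/m),$$
where
$$v_0=(1-a^2)((1-a)Z_0-\bar d)-u_0,\qquad v_k=d_k-\bar d-e(Z_{k-1}-\bar Z)\quad(k\ge1).$$
Here $v\in\mathbb H$, $|v|\le C\Delta$, and $v_0$ is $\mathcal G$-measurable. The bound $|\chi|\le C\Delta$ follows.

Put $v^+=(0,v_1,\dots,v_m)$. Normalizing $X_aY$ and applying Taylor's formula at $(s,u)$, we get
$$\chi=e+e\,\partial_a\Psi+v_0\,\partial_0\Psi-\langle u,v\rangle\,\partial_u\Psi+\partial_{v^+}\Psi+O(\sqrt m\Delta^2). \tag{A.4}$$
Here $\partial_0=\partial/\partial u_0$, while $\partial_u$ and $\partial_{v^+}$ are derivatives in the directions $u$ and $v^+$.

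The derivatives $\partial_a\Psi$ and $\partial_0\Psi$ have zero conditional mean. So does $\partial_u\Psi$, because $\partial_uH_g=H_g+H_{xg'}$ and $\partial_u[g]=[xg']$. These identities and (A.3) also give $\|\partial_u\Psi\|_{\mathcal G}\le Cm^{-1/2}$.

Next we use
$$Z_{k-1}=s^{k-1}Z_0+\sum_{1\le i<k}s^{k-1-i}u_i. \tag{A.5}$$
Together with Lemma A.1, this gives
$$\|\langle u^g,v^+\rangle\|_{\mathcal G}=\Big\|\sum_{k\ge1}u_k^g(d_k-eZ_{k-1})\Big\|_{\mathcal G}\le C\Delta m^{-1/2}. \tag{A.6}$$
Since $\langle u,v\rangle=u_0v_0+\langle u^{g_0},v^+\rangle$, the Cauchy–Schwarz inequality yields $\mathbf E_{\mathcal G}\langle u,v\rangle\partial_u\Psi=O(\Delta/m)$. Similarly $\partial_{v^+}[g]=\langle u^{g'},v^+\rangle$, so (A.3) and (A.6) yield $\mathbf E_{\mathcal G}H_{g_l}\partial_{v^+}w_l=O(\Delta/m)$.

As $\sum_lw_l[g_l']=1$, claim (ii) follows from (A.4) once we prove
$$\mathbf E_{\mathcal G}\,\partial_{v^+}H_g=-e\,[g']+O(\Delta/m). \tag{A.7}$$

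*Step 3: proof of (A.7).* Write $b_k=g'(\sqrt m\,u_k)$. Then $\partial_{v^+}u^g_k=b_kv_k-\bar b$, where $\bar b=m^{-1}\sum_{k\ge1} b_kv_k=O(\Delta m^{-1/2})$. Hence
$$\frac{\partial_{v^+}H_g}{\tau}=\sum_{j<k}s^{k-j-1}\big(v_ju_k^g+u_jb_kv_k-\bar b\,u_j\big)+u_0(b_1v_1-b_2v_2)+O(\Delta/m).$$
The sum $\sum_{j<k}s^{k-j-1}u_j=-\sum_js^{m-j}u_j/(1-s)$ has conditional norm $O(m^{-1/2})$. So the term with $\bar b$ contributes $O(\Delta/m)$.

The constant part $e\bar Z$ of $v_k$ also contributes $O(\Delta/m)$. Indeed, its coefficient has conditional norm $O(1)$, by Lemma A.1 and the identity $b_k=[g']+\sqrt m\,u_k^{g'}$.

For distinct $i,j,k\ge1$, averaging over one position with the others fixed gives
$$\mathbf E_{\mathcal G}u_jb_k=O(m^{-3/2}),\qquad \mathbf E_{\mathcal G}u_iu_jb_k=O(m^{-2}),\qquad \mathbf E_{\mathcal G}u_j^2b_k=\frac{(1-u_0^2)[g']}m+O(m^{-2}).$$
Also $\mathbf E_{\mathcal G}u_k^g=0$ and $\mathbf E_{\mathcal G}u_iu_k^g=O(m^{-2})$.

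The part $d_k-\bar d$ of $v_k$ therefore contributes
$$O\Big(m^{-3/2}\sum|d_k-\bar d|\Big)+u_0[g'](d_1-d_2)=O(\Delta/m).$$

It remains to treat the part $-eZ_{k-1}$, which we expand by (A.5). Up to $O(|e|/m)$, only the terms $u_j^2b_k$ contribute to the double sum. Since $\sum_{j<k}s^{2(k-j-1)}=m/\tau+O(1)$, they give $-e(1-u_0^2)[g']/\tau$. With the same accuracy, the term $u_0(b_1v_1-b_2v_2)$ gives
$$-e\,u_0(1-s)Z_0[g']=-e\,u_0^2[g']/\tau.$$
The two contributions add up to $-e[g']/\tau$, which proves (A.7). ∎

**Lemma A.5.** *Let $0<J'<J_*(\mathcal P)$ and $\ell=\ell_n$. Then $\mathbf P_{S,p}(\hat J<J')\to0$, uniformly in $S$, in $p\in\mathcal P$ and in the short block.*

*Proof.* With probability tending to one, uniformly in $p$, the empirical law of the noise in the block is within Kolmogorov distance $m^{-1/4}$ of $p$. We show that for large $n$ this event forces $\hat J\ge J'$.

Suppose not. Then along a subsequence there are laws $p_n\in\mathcal P$ and realizations in this event with $\hat J<J'$. Let $\nu_n$ be the empirical law of $\sqrt m\,u_1,\dots,\sqrt m\,u_m$. Its second moment is $1-u_0^2$. Along a further subsequence,
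$$\nu_n\Rightarrow\nu,\qquad u_0^2\to b,\qquad \int x^2d\nu\le1-b.$$
Kolmogorov distance is invariant under increasing affine maps, so $\nu$ is also a weak limit of affine images of the $p_n$.

Passing to the limit in $J_l<J'$ gives
$$\Big(\int g'\,d\nu\Big)^2\le J'(1+b)\int g^2\,d\nu$$
for $g=g_l$, $l\ge1$. By density the inequality holds for all $g\in C_c^1$.

By [11, Theorem 4.2], a law satisfying such an inequality has an absolutely continuous density, and its Fisher information is at most the constant $J'(1+b)$. Thus $\nu\in\overline{\mathcal P}$ and
$$J(\nu)\le(1-b)(1+b)J'<J_*(\mathcal P),$$
a contradiction. ∎

**Lemma A.6.** *Under the assumptions of Theorem 2.2, for large $n$,*
$$\mathbf E|\bar S_n-S(z_0)|\mathbf 1_{\mathcal A^c}\le Cn^{-1/2}\ln^3n .$$

*Proof.* Let $\alpha=m^{-1}\ln^2n$, and let $\theta$ be as in Lemma A.2. Call $p$ *concentrated* if, for some $b\ne0$,
$$\mathbf E\min\{(\xi_1/b-1)^2/\theta^2,\,1\}\le\alpha. \tag{A.8}$$

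Suppose first that $p$ is not concentrated. The variables $B_j=\min\{(\xi_{2j}/\xi_{2j-1}-1)^2/\theta^2,1\}$ are i.i.d. in $[0,1]$ with mean at least $\alpha$. By Lemma A.2(ii), a given block is flat with probability at most
$$\mathbf P\Big(\sum_{j\le m/2}B_j<1\Big)\le\exp\big(1-\alpha\lfloor m/2\rfloor/2\big).$$
So $\mathbf P(\mathcal A^c)$ decreases faster than any power of $n$, which suffices because $|\bar S_n|\le1$. Under (2.1), no member of $\mathcal P$ is concentrated when $n$ is large.

Now let $y_0=0$ and let (A.8) hold. Return to the original numbering, so that $y_1=\xi_1$, and put $\gamma_k=|\xi_k/b-1|$. Then
$$\mathbf P(\gamma_k>\theta)\le\alpha,\qquad \mathbf E\min(\gamma_k,\theta)\le\theta\sqrt\alpha=m^{-5/2}\ln^3n. \tag{A.9}$$
In the definition of $A_i$ we have $|y_{j-1}|\ge|\xi_k|/2$ and
$$\frac{y_j-y_1}{y_{j-1}}=S(x_j)+\frac{\xi_j-\xi_1}{y_{j-1}}.$$
Distinguishing the cases $\gamma_k\le1/2$ and $\gamma_k>1/2$, we get
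$$|A_i-S(z_0)|\le4(\gamma_1+\gamma_k+\gamma_{k+1})+C/n .$$
With probability at least $1-80\alpha^3$, three of the five pairs $(\gamma_k,\gamma_{k+1})$ lie in $[0,\theta]^2$. On that event, (A.9) gives
$$|A-S(z_0)|\le4\gamma_1+B,\qquad\text{where } B\ge0,\quad \mathbf EB\le Cn^{-1/2}\ln^3n. \tag{A.10}$$

Consider next the $L$ long blocks. By Lemmas A.2(i) and A.3, the conditional probability, given the past, that a block is not flat and its pilot misses $S(z_0)$ by more than $\omega$ is at most $C/\ln^2n$. Hence the event that no block is flat and $|P^*-S(z_0)|>\omega$ has probability at most
$$2^L(C/\ln^2n)^{L/2}=o(1/n).$$
Outside this event $|\bar S_n-S(z_0)|\le|A-S(z_0)|$. If moreover no block is flat, then $|\bar S_n-S(z_0)|\le2\omega$.

It remains to control the term $4\gamma_1$ in (A.10). If $\mathbf P(\gamma_1>4\theta)\le n^{-1/2}$, then (A.9) gives $\mathbf E\min(4\gamma_1,2)\le Cn^{-1/2}\ln^3n$, and we are done.

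Otherwise, with probability $1-o(1/n)$, each of the $L$ blocks contains consecutive noise values with $\gamma_{k-1}\le\theta$ and $\gamma_k>4\theta$, because $M\sim n^{3/5}$. For such values $|\xi_k/\xi_{k-1}-1|>\theta$, so no block is flat by Lemma A.2(ii). The contribution of $\gamma_1$ is then at most
$$\mathbf E\min(4\gamma_1,2\omega)\le4\theta\sqrt\alpha+2\omega\alpha=6\,m^{-5/2}\ln^3n .$$
This completes the proof. ∎

**Lemma A.7.** *Let $X_1,\dots,X_N$ be martingale differences with $|X_i|\le b$ and conditional variances $V_i/N$, where $V_i\le B$. For $0\le\sigma\le\sqrt B$ and $\lambda>0$,*
$$\mathbf E\Big|\sum X_i\Big|\le\sigma\sqrt{2/\pi}+\lambda+\lambda^{-1}\max_i\mathbf E(V_i-\sigma^2)_++C_B\lambda^{-2}(b+N^{-1/2}).$$

*Proof.* We use Lindeberg's replacement method. Let $\eta$ be standard normal, and put
$$f(x)=\sqrt{x^2+\lambda^2},\qquad f_i(x)=\mathbf Ef\big(x+\sigma\sqrt{1-i/N}\,\eta\big).$$
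Then $0\le f_i''\le\lambda^{-1}$, $|f_i'''|\le\lambda^{-2}$ and $f_{i-1}(x)=\mathbf Ef_i(x+\sigma\eta/\sqrt N)$. With $\Sigma_i=X_1+\dots+X_i$, two Taylor expansions give
$$\mathbf Ef_i(\Sigma_i)-\mathbf Ef_{i-1}(\Sigma_{i-1})\le\frac{\mathbf E(V_i-\sigma^2)_+}{2\lambda N}+\frac{C_B(b+N^{-1/2})}{\lambda^2N}.$$
Sum over $i$ and use $|x|\le f(x)\le|x|+\lambda$. ∎

## References

1. O. Arkoun, S. Pergamenchtchikov. Nonparametric estimation for an autoregressive model. arXiv:0806.3012.
2. O. Arkoun, S. Pergamenchtchikov. Sequential robust efficient estimation for nonparametric autoregressive models. arXiv:1304.4848.
3. O. Arkoun, J.-Y. Brua, S. Pergamenshchikov. Sequential model selection method for nonparametric autoregression. arXiv:1809.02241.
4. R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27 (1956).
5. F. C. Drost, C. A. J. Klaassen, B. J. M. Werker. Adaptive estimation in time-series models. *Ann. Statist.* 25 (1997).
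6. J.-M. Dufour, R. Roy. Some robust exact results on sample autocorrelations and tests of randomness. *J. Econometrics* 29 (1985).
7. L. Galtchouk, S. Pergamenshchikov. Asymptotically efficient estimates for nonparametric regression models. *Statist. Probab. Lett.* 76 (2006).
8. H. Gruber, M. Jirak. Time-varying first-order autoregressive processes with irregular innovations. arXiv:2201.09346.
9. S. Gupta, J. C. H. Lee, E. Price. Finite-sample symmetric mean estimation with Fisher information rate. *Proc. COLT* (2023).
10. M. Hallin. On the Pitman non-admissibility of correlogram-based methods. *J. Time Ser. Anal.* 15 (1994).
11. P. J. Huber. *Robust Statistics.* Wiley, 1981.
12. I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
13. L. A. Jaeckel. Some flexible estimates of location. *Ann. Math. Statist.* 42 (1971).
14. J.-P. Kreiss. On adaptive estimation in stationary ARMA processes. *Ann. Statist.* 15 (1987).
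15. E. Moulines, P. Priouret, F. Roueff. On recursive estimation for time varying autoregressive processes. *Ann. Statist.* 33 (2005).
16. P. C. B. Phillips, C. Han. Gaussian inference in AR(1) time series with or without a unit root. *Econometric Theory* 24 (2008).
17. A. R. Swensen. The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. *J. Multivariate Anal.* 16 (1985).
18. A. Wald, J. Wolfowitz. An exact test for randomness in the non-parametric case based on serial correlation. *Ann. Math. Statist.* 14 (1943).
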